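\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Jac}{\operatorname{J}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Sam}{\mathscr{S}}

\title{Nonreversible MCMC from invertible transforms:\\ speed limits set by the Jacobian}
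\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many Markov chain Monte Carlo algorithms pass the current state and a Gaussian momentum through a trainable invertible map, and then apply a possibly nonreversible Metropolis--Hastings test. We ask how fast the best such algorithm can be when the map is arbitrary, except that its log-Jacobian is bounded by $\kappa$. For every positive target density $\pi_0$ on $\R^d$ and every bounded test function, we bound from both sides the number $n$ of iterations that a stationary run needs to reach a given accuracy. The bounds agree up to a factor four in the accuracy, constants depending only on the accuracy, and a factor $1+d^{-1}\log n$. They are given by a variational problem with two terms, one due to momentum refreshment and one due to the Jacobian. Dropping reversibility leaves the first term unchanged and turns the second from quadratic to linear. If $d\ge2$ and $-\log\pi_0(X)$ has a log-concave density with variance $\sigma^2$, then at a fixed small accuracy and for the worst test function the optimal order is $1+\min\{\sigma^2/d,\sigma^2/\kappa^2\}$ with reversibility and $1+\min\{\sigma^2/d,\sigma/\kappa\}$ without it. The upper bounds are existence results. They use leapfrog steps and scaling layers which depend on the target, the test functions and $n$, with no bound on the depth.
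\end{abstract}

\section{Introduction}

Let $\pi_0=e^{-U}$ be a probability density on $\R^d$. A Markov chain Monte Carlo (MCMC) method estimates $\pi_0(f)$ by the average of $f$ along a sequence $X_1,\dots,X_n$. In a large family of recent methods, each proposal is obtained by applying an invertible map to the position and an auxiliary momentum. The map may preserve volume, as in Hamiltonian Monte Carlo (HMC) and NICE kernels \citep{song}, or have a learned Jacobian, as in L2HMC \citep{levy}. \citet{thin} placed these methods and their nonreversible versions under one generalized Metropolis--Hastings (GMH) rule and gave conditions for their convergence. Those guarantees are qualitative. We study how good a quantitative guarantee could be, even with perfectly trained maps.

For the classical Metropolis algorithm, there is an obstruction that no symmetric proposal can remove.

\begin{theorem}[\citealp{cps}]\label{thm:cps}
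For a stationary Metropolis chain with any symmetric proposal, the integrated autocorrelation time $\frac12\sum_{j\in\mathbb Z}\operatorname{Corr}(U(X_0),U(X_j))$ is at least $e^2\Var_{\pi_0}(U)/4-1/2$.
\end{theorem}

The reason is that $U$ performs a random walk with steps of order one. For HMC the steps are of order $\sqrt d$, which suggests a cost of $\Var_{\pi_0}(U)/d$ iterations \citep{neal11,betancourt}.

\textbf{Two ways around the obstruction.} Theorem~\ref{thm:cps} relies on detailed balance, and its authors note that it does not cover sequential updating. It also relies on the symmetry of the proposal, which for a deterministic map means a unit Jacobian. The GMH rule dispenses with both. Lifting a given chain can reduce its mixing time to about the square root, and no further \citep{clp,rs}, so one might hope to make the motion of $U$ ballistic. Existing comparisons of a lifted sampler with its own reversible counterpart \citep{al,gm} do not say whether a well-chosen map can do this. We show that only the part of the motion which comes from the Jacobian can be accelerated.

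\textbf{Contribution \#1: a lower bound for every target and every Jacobian budget.} Let the momentum be Gaussian, let $H$ be the total energy, and suppose that all maps satisfy $|\log\Jac|\le\kappa$. To a function $g$ of the energy we attach the cost
\begin{equation}\label{eq:cost}
\E\Var\{g(H)\mid X\}+\sup\E|g(H')-g(H)|^q,
\end{equation}
where the supremum is over copies $H'$ of $H$ with $|H'-H|\le\kappa$. Theorem~\ref{thm:lower} states that if a bounded $g$ is correlated with a bounded $f$, then a stationary run needs about the inverse of \eqref{eq:cost} iterations to estimate $\pi_0(f)$. The exponent is $q=2$ for reversible samplers and $q=1$ in general. The case $q=1$ allows partial refreshment, persistent directions, and maps that change between iterations.

\textbf{Contribution \#2: samplers that match the bound.} Theorem~\ref{thm:upper} shows that at a fixed accuracy there is no other obstruction, for either value of $q$ and for every positive target density. The two theorems agree up to a factor four in the accuracy $\eps$, a power of $\eps$, and a factor $1+d^{-1}\log n$. The matching samplers use the generalized leapfrog steps of \citet{thin} and one or two scaling layers. They are tailored to the target, to $n$ and to finitely many test functions. Their purpose is to show that the lower bound cannot be improved, and we make no claim about the cost of training or evaluating them.

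\textbf{Contribution \#3: explicit rates.} For volume-preserving maps the two costs coincide. Up to the same factors, no persistent or lifted kernel then beats the best reversible NICE kernel. When $d\ge2$ and $U(X)$ has a log-concave density, Theorem~\ref{thm:logconcave} gives the optimal orders with no logarithmic loss. On Neal's funnel they are $1+d^2/(d+\kappa^2)$ for reversible samplers and $1+d/(1+\kappa)$ for nonreversible ones. For bounded $\kappa$ the lower bound is of order $d$, whereas a square-root speed-up would give $\sqrt d$.

Several of our tools have a history. Metropolis chains and HMC have been related to slice samplers by \citet{power} and \citet{zhang}, and \citet{neal20} treats the acceptance test as a bijection acting on the slice variable. The lower bound uses forward and backward martingales in the manner of \citet{lz}. For diffusions, conserved quantities are known to limit nonreversible acceleration \citep{franke}. The use of flows to build a fast lift goes back to \citet{clp}. The feedback variable in our construction is in the spirit of thermostats \citep{hoover} and herding \citep{welling}. Approximation by permutations of cubes is classical \citep{lax}, and approximation theorems for volume-preserving networks appear in \citet{zhu}.

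Notation and standard facts are collected in Appendix~\ref{app:facts}. The proofs are in Appendices~\ref{app:main} and~\ref{app:ex}.

\section{GMH samplers under a Jacobian budget}\label{sec:main}

Throughout, $U\colon\R^d\to\R$ is measurable, so that $\pi_0>0$, and $\varphi$ is the standard Gaussian density on $\R^d$. We set
\[
\mu(x,p)=\pi_0(x)\varphi(p),\qquad H(x,p)=U(x)+|p|^2/2 .
\]
We also write $H$ for the random variable $H(X,P)$ with $(X,P)\sim\mu$, and $\lambda$ for its law.

\subsection{The class of samplers}

Let $\rho$ be a probability on a finite set $\mathsf V$. The extended state is $z=(x,p,v)$, with target $\pi=\mu\otimes\rho$. Jacobians are taken with respect to $\Leb\otimes\rho$. Let $s$ be an involution which preserves $\Leb\otimes\rho$ and $H$, and let $\Phi$ be a bijection with $\Phi^{-1}=s\circ\Phi\circ s$. The associated \emph{GMH move} \citep[Section~2.2]{thin} goes from $z$ to $\Phi(z)$ with probability $\mathsf a(r(z))$, and to $s(z)$ otherwise. Here
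\[
r(z)=e^{H(z)-H(\Phi(z))}\Jac_\Phi(z),
\]
and $\mathsf a$ is any function with values in $[0,1]$ such that $\mathsf a(t)=t\,\mathsf a(1/t)$.

\begin{definition}\label{def:class}
Let $\kappa\ge0$. A sampler in $\Sam_1(\kappa)$ starts from $\pi$, and each of its iterations has three steps.
\begin{enumerate}
\item Replace $p$ by $\beta p+\sqrt{1-\beta^2}\,p^*$, where $p^*\sim\varphi$ is fresh and $\beta\in[0,1]$.
\item Update $v$ by a $\rho$-invariant kernel on $\mathsf V$.
\item Make a GMH move with $|\log\Jac_\Phi|\le\kappa$.
\end{enumerate}
These ingredients may vary between iterations, following a deterministic or independent random schedule. The sampler belongs to $\Sam_2(\kappa)$ if, in addition, its positions $(X_j)_{j\ge1}$ form a time-homogeneous reversible Markov chain.
\end{definition}

Two cases will be used for the upper bounds. In both, $\beta=0$ and $\mathsf a(t)=\min(1,t)$. Let $\Psi$ be a diffeomorphism of $\R^{2d}$.

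\textbf{The lifted sampler of $\Psi$.} Take $\rho$ uniform on $\{-1,1\}$, $s(x,p,v)=(x,p,-v)$ and $\Phi(x,p,v)=(\Psi^v(x,p),v)$, and omit the second step.

\textbf{The palindromic sampler of $\Psi$.} Omit $v$, and take $s(x,p)=(x,-p)$ and $\Phi=s\circ\Psi^{-1}\circ s\circ\Psi$. The positions form a reversible chain.

With Gaussian momentum, Definition~\ref{def:class} covers the persistent NICE and lifted L2HMC kernels of \citet{thin}. It also covers their lifted kernels based on two conditional invertible transforms $G_{\pm1,x}$: take $\Psi(x,p)=(y,G_{-1,y}^{-1}(x))$ with $y=G_{1,x}(p)$.

A \emph{test function} is a measurable $f$ with $|f|\le1$ and $\pi_0(f)=0$. The error of a sampler is
\[
\err_n(f)=\E\Bigl|\frac1n\sum_{j=1}^nf(X_j)\Bigr| .
\]
If the $\tau$-step kernel of a time-homogeneous sampler has norm at most $1/2$ on centered $L^2$ functions, then $\err_n(f)\le2\sqrt{\tau/n}$. Our lower bounds therefore apply to relaxation times as well.

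\subsection{The lower bound}

For a bounded measurable $g\colon\R\to\R$ and $q\in\{1,2\}$, define
\[
\D(g)=\E\Var\{g(H)\mid X\},\qquad \V_q(g)=\sup\E|g(H')-g(H)|^q .
\]
The supremum is over couplings $(H,H')$ of $\lambda$ with itself such that $|H'-H|\le\kappa$. For a test function $f$, let
\begin{equation}\label{eq:T}
\T_q(f,\eps)=\sup\Bigl\{\frac1{\D(g)+\V_q(g)}\;:\;|g|\le1,\ \E[f(X)g(H)]\ge\eps\Bigr\},
\end{equation}
with $\sup\emptyset=0$. This depends on the target and on $f$ only through $d$ and the law of $(U(X),f(X))$.

The acceptance test contributes a little energy of its own. Let $\tilde H=H+E$, where $E$ is an independent standard exponential variable. Define $\tilde\V_q$ like $\V_q$, with the law of $\tilde H$ in place of $\lambda$.

\begin{proposition}\label{prop:lower}
Let $q\in\{1,2\}$. For every sampler in $\Sam_q(\kappa)$, every test function $f$, every $u\colon\R^d\to[-1,1]$ and every bounded $g$,
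\[
\err_n(f)\ge\pi_0(fu)-3\sqrt n\,\|g(\tilde H)-u(X)\|_2-\{n\tilde\V_q(g)\}^{1/q}.
\]
\end{proposition}

The middle term grows like $\sqrt n$ even without reversibility. The energy brought in by refreshment is a martingale forward in time, and the energy carried away is a martingale backward in time. No choice of maps alters either fact.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $\kappa\ge0$, $q\in\{1,2\}$, $\eps\in(0,1/2]$, and let $f$ be a test function. If a sampler in $\Sam_q(\kappa)$ satisfies $\err_n(f)\le\eps/2$, then
\[
n\bigl\{1+d^{-1}\log(n/\eps)\bigr\}\ge c\,\eps^2\,\T_q(f,\eps).
\]
\end{theorem}

\subsection{Matching samplers}

Fix any step size $h>0$. A \emph{leapfrog map} is a finite composition of steps $(x,p)\mapsto(x',p')$ of the form
\begin{equation}\label{eq:leap}
\bar p=p+hM_i(x),\qquad x'=x+h\bar p,\qquad p'=\bar p+hN_i(x'),
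\end{equation}
where the $M_i,N_i$ are smooth and Lipschitz. A \emph{scaled leapfrog map} is a map $\Psi_2\circ\Lambda\circ\Psi_1$, where $\Psi_1,\Psi_2$ are leapfrog maps and $\Lambda(x,p)=(x,e^{R(x)/d}p)$ for a smooth real function $R$. The layer $\Lambda$ is a momentum scaling of the kind used in L2HMC, and $\log\Jac_\Lambda=R$.

\begin{theorem}\label{thm:upper}
Let $\kappa\ge0$, $q\in\{1,2\}$ and $\eps\in(0,1/2]$. Let $f_1,\dots,f_k$ be test functions and let $T\ge1$ satisfy $T\ge\T_q(f_i,\eps)$ for all $i$. For every $n\ge1296\,kT/\eps^2$, there is a sampler in $\Sam_q(\kappa)$ such that
\[
\err_n(f_i)\le2\eps,\qquad i=1,\dots,k .
\]
It can be taken to be the lifted sampler (for $q=1$) or the palindromic sampler (for $q=2$) of a scaled leapfrog map.
\end{theorem}

We do not control the number of steps \eqref{eq:leap} or their Lipschitz constants, so the step-size condition of \citet{thin} need not hold. If irreducibility is wanted, one can make a random walk Metropolis move, with a fresh direction, with a very small probability at each iteration. This changes $\err_n$ by as little as we please.

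The proof has two stages. The first builds a chain which is allowed extra memory and randomized moves.

\begin{definition}\label{def:ideal}
Let $\mathsf W=(0,1)^k$ with $k\ge0$. A \emph{$\kappa$-coupling} is a law $\gamma$ for $((z,w),(z',w'))\in(\R^{2d}\times\mathsf W)^2$ which has both marginals equal to $\mu\otimes\Leb$ and satisfies $|H(z')-H(z)|\le\kappa$ almost surely. Its \emph{ideal chain} $(X_j,W_j)$ starts from $\pi_0\otimes\Leb$. At step $j$ it sets $Z_j=(X_j,P_j)$ with a fresh $P_j\sim\varphi$, draws $(Z'_j,W_{j+1})$ from $\gamma$ given $(Z_j,W_j)$, and takes $X_{j+1}$ to be the position of $Z_j'$.
\end{definition}

For $q=1$, convex duality turns \eqref{eq:T} into a flow between energy levels, with net inflow $\eta$. What this flow does not account for is, up to a small remainder, a sum of martingale differences. It remains to keep the running sum of $\eta$ small. For one test function, we keep a variable $w\in(0,1)$, move the energy along the flow with signed intensity $\theta(1-2w)$ for a small $\theta$, and set
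\[
w'=w+\theta\,\eta(H')\,w(1-w).
\]
This update preserves the target exactly, and $\logit w$ records the running sum of $\theta\eta$ up to second-order terms. Since $w$ stays uniform, that sum cannot become large.

The second stage stores $w$ in the fine structure of $x$, so that the final sampler needs no additional variable.

\begin{proposition}\label{prop:real}
Let $\gamma$ be a $\kappa$-coupling, $\mathcal F$ a compact subset of $L^1(\pi_0)$, $n\ge1$ and $\delta>0$. There is a scaled leapfrog map whose lifted sampler belongs to $\Sam_1(\kappa)$ and has $\err_n(f)$ within $\delta$ of that of the ideal chain, for all $f\in\mathcal F$. If $k=0$ and $\gamma$ is symmetric, the same holds with a palindromic sampler in $\Sam_2(\kappa)$.
\end{proposition}

\section{Applications and examples}\label{sec:ex}

\subsection{Volume-preserving dynamics}

If $\kappa=0$, then $\V_1=\V_2=0$ and $\T_1=\T_2$. Theorems~\ref{thm:lower} and~\ref{thm:upper} give the following comparison.

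\begin{corollary}\label{cor:nice}
Let $\eps\le1/4$ and suppose that a sampler in $\Sam_1(0)$ has $\err_n(f)\le\eps$ for a test function $f$. For a universal constant $C$ and every $n'\ge C\eps^{-4}n\{1+d^{-1}\log(n/\eps)\}$, some reversible NICE kernel with full refreshment has $\err_{n'}(f)\le4\eps$.
\end{corollary}

Persistence may greatly improve a given volume-preserving map. The corollary says that, up to the stated factors, the same improvement is available by changing the map.

\subsection{Lifted kernels with a Jacobian}

For $|g|\le1$ we have $\D(g)\le1$ and $\V_2(g)\ge\V_1(g)^2$, so that $\T_2\le2\T_1^2$. This is the usual square-root limit. The next result shows when it is reached.

\begin{theorem}\label{thm:logconcave}
Let $d\ge2$, and assume that under $\pi_0$ the variable $U(X)$ has a log-concave density with variance $\sigma^2$ and median $u_*$. For $q\in\{1,2\}$ and $\kappa\ge0$, set
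\[
n_q=1+\min\{\sigma^2/d,\ (\sigma/\kappa)^q\}.
\]
\begin{enumerate}
\item[(i)] For $f=\operatorname{sign}(U-u_*)$, every sampler in $\Sam_q(\kappa)$ satisfies
\[
\err_n(f)\ge\frac14-\frac{3\sqrt{nd}}{\sigma}-\frac{n^{1/q}\kappa}{\sigma}.
\]
In particular, $\err_n(f)\le1/8$ requires $n\ge c\,n_q$, for a universal $c>0$.
\item[(ii)] For $\eps\in(0,1)$ there is $C_\eps$, depending only on $\eps$, such that the following holds. For every $n\ge C_\eps n_q$ and every set $\mathcal F$ of test functions which is compact in $L^1(\pi_0)$, one sampler in $\Sam_q(\kappa)$ has $\err_n(f)\le\eps$ for all $f\in\mathcal F$. It is the lifted or palindromic sampler of a scaled leapfrog map.
\end{enumerate}
\end{theorem}

In (ii) the number of iterations does not depend on $\mathcal F$. For instance, $\mathcal F$ may consist of all test functions with a given Lipschitz constant.

\begin{example}[Funnel and Student targets]
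In the funnel of \citet{neal03}, which we normalize as $t\sim\mathrm N(0,1)$ and $y\mid t\sim\mathrm N(0,e^{2t}I_{d-1})$, the variable $2U$ equals $(t+d-1)^2+|e^{-t}y|^2$ up to a constant. This is a noncentral $\chi^2$ variable with $d$ degrees of freedom, whose density is log-concave for $d\ge2$ \citep[see][]{yu}. Here $\sigma^2=(d-1)^2+d/2$.

For a Student target with a fixed number $a$ of degrees of freedom, $2U/(d+a)$ has, after a shift, a density proportional to $e^{-at/2}(1-e^{-t})^{d/2-1}$ on $t>0$. This is log-concave for $d\ge2$, and $\sigma$ is again of order $d$.

In both cases Theorem~\ref{thm:logconcave} gives the following optimal orders at a fixed accuracy $\eps\le1/8$.
\[
\begin{array}{l|cccc}
 & \kappa\le1 & 1\le\kappa\le\sqrt d & \sqrt d\le\kappa\le d & \kappa\ge d\\ \hline
\text{reversible} & d & d & d^2/\kappa^2 & 1\\
\text{nonreversible} & d & d/\kappa & d/\kappa & 1
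\end{array}
\]
Thus nonreversibility alone gains nothing in order, and neither does a log-Jacobian of size $\sqrt d$ alone. Together they reduce $d$ to $\sqrt d$.
\end{example}

\begin{example}[Two modes of different widths]\label{ex:mix}
Let $\pi_0=\frac12\mathrm N(0,I_d)+\frac12\mathrm N(x_*,4I_d)$, with any $x_*\in\R^d$. Fix $\delta\in(0,1)$ and let $d$ be large. If $\kappa\le(1-\delta)d\log2$, there is a test function for which every sampler in $\Sam_1(\kappa)$ needs $e^{c_\delta d}$ iterations to reach error $1/8$. If $\kappa\ge(1+\delta)d\log2$, then for each test function some reversible sampler reaches a fixed accuracy in a number of iterations independent of $d$. See Appendix~\ref{app:mix}.
\end{example}

\appendix

\section{Notation and standard facts}\label{app:facts}

We write $|A|$ for the volume of a set $A$ and $\Delta g(t,t')=g(t')-g(t)$. A measure $\nu$ on $\R^2$ has marginals $\nu^{(1)},\nu^{(2)}$, and $\nu^\top$ is its image under the exchange of coordinates.

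\textbf{Flows.} Let $\mathcal N$ be the convex set of nonnegative measures $\nu$ on $\{|t-t'|\le\kappa\}$ with $\nu^{(1)}+\nu^{(2)}\le2\lambda$. Set $\eta_\nu=\dd(\nu^{(2)}-\nu^{(1)})/\dd\lambda$, so that $|\eta_\nu|\le2$. Then
\begin{equation}\label{eq:flows}
\V_q(g)=\sup_{\nu\in\mathcal N}\int|\Delta g|^q\,\dd\nu,\qquad \V_1(g)=\sup_{\nu\in\mathcal N}\lambda(g\eta_\nu).
\end{equation}
Indeed, the admissible couplings belong to $\mathcal N$, and $(\nu+\nu^\top)/2$ can be completed to such a coupling by adding mass on the diagonal. For the second identity, transpose the part of $\nu$ on which $\Delta g<0$. The result is still in $\mathcal N$.

\textbf{Duality.} By the Hahn--Banach theorem, if $\mathcal C$ is a nonempty convex subset of $L^1$ of a probability space and $F\in L^1$, then
\begin{equation}\label{eq:HB}
\inf_{G\in\mathcal C}\|F-G\|_1=\sup_{|g|\le1}\Bigl\{\langle g,F\rangle-\sup_{G\in\mathcal C}\langle g,G\rangle\Bigr\}.
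\end{equation}
We also use the minimax theorem of \citet{fan}. If a real function is convex and lower semicontinuous in a variable ranging over a compact convex set, and concave in a variable ranging over a convex set, then the minimum in the first variable and the supremum in the second can be exchanged.

\textbf{Reversible chains.} Let $Q$ be a $\pi_0$-reversible kernel with Dirichlet form $\mathcal E(u)=\langle u,(I-Q)u\rangle$. For $t\in[-1,1]$ we have $1-t^j\le j(1-t)$ and
\[
(1-t)\sum_{i,j=1}^nt^{|i-j|}=n(1+t)-2t(1+t+\dots+t^{n-1})\le2n .
\]
By the spectral theorem, the stationary chain therefore satisfies
\begin{equation}\label{eq:rev}
\|u(X_{j+1})-u(X_1)\|_2\le\sqrt j\,\|u(X_2)-u(X_1)\|_2,\qquad
\Bigl\|\sum_{j=1}^n\{(I-Q)^{1/2}y\}(X_j)\Bigr\|_2\le\sqrt{2n}\,\|y\|_2 .
\end{equation}

\begin{lemma}\label{lem:rev}
If $\pi_0(fu)\le\eps+B\sqrt{\mathcal E(u)}$ for all $|u|\le1$, then the stationary $Q$-chain has $\err_n(f)\le\eps+B\sqrt{2/n}$.
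\end{lemma}

\begin{proof}
By \eqref{eq:HB}, the $L^1$ distance from $f$ to $\{(I-Q)^{1/2}y:\|y\|_2\le B\}$ is at most $\eps$. By stationarity, $\err_n$ is $1$-Lipschitz on $L^1(\pi_0)$. Now apply \eqref{eq:rev}.
\end{proof}

\textbf{Log-concave laws.} Let $F$ be a distribution function on $\R$ with a log-concave density and variance $\sigma^2$. Then $F'\circ F^{-1}$ is concave on $(0,1)$ and $1/(\sqrt{12}\sigma)\le\sup F'\le1/\sigma$ \citep[Appendix~B]{bl}. Consequently $F^{-1}$ is Lipschitz on $[\delta,1-\delta]$ with constant $\sqrt{12}\sigma/\delta$.

\section{Proofs of Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Proposition~\ref{prop:lower}}

Add a coordinate $e>0$ to the state, and let $\tilde\pi=\pi\otimes\operatorname{Exp}(1)$ and $\tilde H=H+e$.

We first represent a GMH move on this space. The map $\iota=s\circ\Phi$ is an involution with Jacobian $\Jac_\Phi$, and $r\circ\iota=1/r$. Hence
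\[
(z,e)\longmapsto(\iota(z),\,e+\log r(z))
\]
is an involution of $\{e>0,\ e+\log r(z)>0\}$. It increases $\tilde H$ by $\log\Jac_\Phi(z)$ and has Jacobian $\Jac_\Phi(z)$, so it preserves $\tilde\pi$. Extend it by the identity. Apply it with probability $\mathsf a(\max\{r(z),1/r(z)\})$, which is invariant under $\iota$, and then apply $s$. This kernel preserves $\tilde\pi$ and changes $\tilde H$ by at most $\kappa$. When $e$ is fresh, it accepts the proposal $\Phi(z)$ with probability $\min(1,r)\,\mathsf a(\max\{r,1/r\})=\mathsf a(r)$, as required.

Condition on the schedule. Iteration $j$ can now be written $\zeta_j\to\zeta_j'\to\zeta_{j+1}$, where all states have law $\tilde\pi$. The first transition, with kernel $R_j$, refreshes $p$ and redraws $e$. The second updates $v$ and applies the kernel above. Put $G=g(\tilde H)$ and $\delta=\|G-u\|_2$. The increments $\Delta_j=G(\zeta_{j+1})-G(\zeta_j')$ satisfy $\E|\Delta_j|^q\le\tilde\V_q(g)$.

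Let $q=1$. The operator $R_j$ is self-adjoint and fixes $u$. It satisfies $0\le R_j\le I$, because the autoregressive kernel has eigenvalues $1,\beta,\beta^2,\dots$. Set $\phi_j=(I+R_j)^{-1}G$ and
\[
a_j=\phi_j(\zeta_j')-R_j\phi_j(\zeta_j),\qquad b_j=\phi_j(\zeta_j)-R_j\phi_j(\zeta_j').
\]
Then $a_j-b_j=G(\zeta_j')-G(\zeta_j)$. The variable $a_j$ is centered given the path up to $\zeta_j$. By the Markov property and the reversibility of $R_j$, the variable $b_j$ is centered given the path from $\zeta'_j$ onward. So each of the sequences $(a_j)$ and $(b_j)$ is orthogonal. Moreover
\[
\|a_j\|_2^2=\|b_j\|_2^2=\|\phi_j\|_2^2-\|R_j\phi_j\|_2^2=\bigl\langle G-u,(I-R_j)(I+R_j)^{-1}(G-u)\bigr\rangle\le\delta^2 .
\]
Summing the increments of $G$, and replacing $G$ by $u$ at both ends, we obtain for $j\le n$
\[
\E|u(X_j)-u(X_1)|\le2\delta+2\sqrt{n-1}\,\delta+n\tilde\V_1(g)\le3\sqrt n\,\delta+n\tilde\V_1(g).
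\]
This bound persists after averaging over the schedule.

Let $q=2$. Passing through $\zeta_1'$ and $\zeta_2$ gives $\|u(X_2)-u(X_1)\|_2\le2\delta+\tilde\V_2(g)^{1/2}$, also after averaging over the schedule. By \eqref{eq:rev},
\[
\E|u(X_j)-u(X_1)|\le2\sqrt n\,\delta+\{n\tilde\V_2(g)\}^{1/2},\qquad j\le n .
\]

In both cases we conclude from
\[
\pi_0(fu)=\frac1n\sum_{j=1}^n\E[f(X_j)u(X_j)]\le\err_n(f)+\max_{j\le n}\E|u(X_j)-u(X_1)| .
\]

\subsection{Proof of Theorem~\ref{thm:lower}}

The variables $K=|P|^2/2$ and $\tilde K=K+E$ have Gamma laws with shapes $d/2$ and $d/2+1$. The ratio of the second density to the first at $t$ is $2t/d$. Set
\[
\tau=\frac{\eps^2}{1024\,n},\qquad A=2+\frac4d\log\frac2\tau .
\]
Since $\E e^{\tilde K/2}=2^{d/2+1}$, we have $\mathbb P(\tilde K>Ad/2)\le\tau$. Restricted to the complementary event, the law of $(X,\tilde H)$ is at most $A$ times the law of $(X,H)$.

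Let $g$ be admissible in \eqref{eq:T} and put $u(X)=\E[g(H)\mid X]$. Then $|u|\le1$, $\pi_0(fu)\ge\eps$, and
\[
\|g(\tilde H)-u(X)\|_2^2\le A\D(g)+4\tau .
\]
Given a coupling in the definition of $\tilde\V_q$, attach to each coordinate a copy of $\tilde K$ with the right conditional law. Restrict to the event that both copies are at most $Ad/2$, and divide by $A$. This gives an element of $\mathcal N$, so by \eqref{eq:flows}
\[
\tilde\V_q(g)\le A\V_q(g)+8\tau .
\]

Let $y=n[A\{\D(g)+\V_q(g)\}+8\tau]$. Proposition~\ref{prop:lower} gives $\eps/2\le3\sqrt y+y^{1/q}$, whence $y\ge\eps^2/64$. As $8n\tau=\eps^2/128$, we get $nA\{\D(g)+\V_q(g)\}\ge\eps^2/128$. Optimize over $g$ and use $A\le34\{1+d^{-1}\log(n/\eps)\}$.

\subsection{Proof of Proposition~\ref{prop:real}}

We begin with a transport lemma.

\begin{lemma}\label{lem:transport}
Let $(A_i)$ and $(B_i)$ be two finite families, each of disjoint Borel subsets of $\R^{2d}$ with finite positive volumes. Assume that $e^{-\kappa}\le|B_i|/|A_i|\le e^\kappa$. For every $\delta>0$ there is a scaled leapfrog map $\Psi$, with $|\log\Jac_\Psi|\le\kappa$ everywhere, such that outside a set of volume at most $\delta$,
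\[
z\in A_i\quad\Longrightarrow\quad\Psi(z)\in B_i\ \text{ and }\ \Jac_\Psi(z)=|B_i|/|A_i| .
\]
\end{lemma}

\begin{proof}
With $M_i(x)=N_i(x)=-x/h^2$, the step \eqref{eq:leap} is the map $(x,p)\mapsto(hp,-x/h)$, which has order four. Add a smooth compactly supported term to $M_i$, and follow this step by three unperturbed ones. This shows that every shear $(x,p)\mapsto(x,p+G(x))$, with $G$ smooth and compactly supported, is a leapfrog map. Conjugating by the map of order four gives the shears $(x,p)\mapsto(x+G(p),p)$.

Tile $\R^{2d}$ by equal cubes indexed by $\mathbb Z^d\times\mathbb Z^d$. Call the \emph{core} of a cube the concentric cube shrunk by a fixed factor close to one. Consider a permutation of the indices which translates one row $\mathbb Z^d\times\{b\}$, or one column $\{a\}\times\mathbb Z^d$, and fixes everything else. A shear with a bump function $G$ realizes it exactly on the cores, by translations.

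The supports of a row translation and a column translation meet in one point. Their commutator is therefore a $3$-cycle on a set $\{(a,b),(a',b),(a,b')\}$, and all such sets with $a'\ne a$ and $b'\ne b$ occur. Any two indices are joined by a chain of overlapping sets of this form, so these $3$-cycles generate all even permutations with finite support. Each such permutation is thus realized on the cores by a leapfrog map.

Suppose first that $|A_i|=|B_i|$ for all $i$. Approximate each family by disjoint finite unions of small cubes, using as many cubes for $A_i$ as for $B_i$. Extend the resulting matching to a permutation with finite support, and correct its parity by transposing two unused cubes. This proves the lemma in this case, with a leapfrog map.

In general, choose disjoint closed unit cubes $O_i\subset\R^d$ and a smooth $R$ with $|R|\le\kappa$ and $R=\log(|B_i|/|A_i|)$ on $O_i$. Let $A_i^*$ be the product of $O_i$ with a ball of volume $|A_i|$. Then $|\Lambda(A_i^*)|=|B_i|$. By the first case, we can choose $\Psi_1$ sending $A_i$ to $A_i^*$, and $\Psi_2$ sending $\Lambda(A_i^*)$ to $B_i$, up to arbitrarily small volume.
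\end{proof}

We now prove the proposition. Below, $o(1)$ refers to $l\to\infty$ with $n$ fixed.

\emph{Step 1: the map.} Use dyadic cubes of side $2^{-l}$. A \emph{label} is a cube $a=C\times D$ of $\R^d\times\mathsf W$, and a \emph{cell} is a cube $\alpha=C\times C'\times D$ of $\R^{2d}\times\mathsf W$. Partition each position cube $C$ into Borel sets $\hat a$ of volume $|C||D|$, one for each $D$. Put $\hat\alpha=\hat a\times C'$. The sets $\hat\alpha$ partition $\R^{2d}$, and each $x\in\R^d$ has a label $\ell(x)$, defined by $\ell(x)=a$ if $x\in\hat a$.

For cells $\alpha,\beta$, define
\[
\Gamma_{\alpha\beta}=\int_{\alpha\times\beta}\mu(z)^{-1}\dd\gamma,\qquad
\Gamma'_{\alpha\beta}=\int_{\alpha\times\beta}\mu(z')^{-1}\dd\gamma .
\]
Since $\gamma$ is a $\kappa$-coupling,
\[
\sum_\beta\Gamma_{\alpha\beta}=|\hat\alpha|,\qquad\sum_\alpha\Gamma'_{\alpha\beta}=|\hat\beta|,\qquad e^{-\kappa}\Gamma_{\alpha\beta}\le\Gamma'_{\alpha\beta}\le e^{\kappa}\Gamma_{\alpha\beta}.
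\]
Partition $\hat\alpha$ into sets of the product form $A_{\alpha\beta}=\hat a\times C'_{\alpha\beta}$ with volumes $\Gamma_{\alpha\beta}$. Partition $\hat\beta$ into sets $B_{\alpha\beta}$ with volumes $\Gamma'_{\alpha\beta}$. Call $z\in A_{\alpha\beta}$ \emph{good} for $\Psi$ if $\Psi(z)\in B_{\alpha\beta}$ and $\Jac_\Psi(z)=\Gamma'_{\alpha\beta}/\Gamma_{\alpha\beta}$. Lemma~\ref{lem:transport}, applied to a large finite set of pairs with $\Gamma_{\alpha\beta}>0$, gives a map $\Psi$ with $|\log\Jac_\Psi|\le\kappa$ whose good set has $\mu$-probability at least $1-1/l$.

\emph{Step 2: rejections are rare.} Let $\mu_l$ be the average of $\mu$ over the dyadic cubes of $\R^{2d}$, and write $\mu_l(\alpha)$ for its value on $\hat\alpha$. Then $\eps_l=\|\mu-\mu_l\|_1=o(1)$. Integrating $|\mu_l/\mu-1|$ against each marginal of $\gamma$ gives
\begin{equation}\label{eq:cells}
\sum_{\alpha,\beta}|\mu_l(\alpha)\Gamma_{\alpha\beta}-\gamma(\alpha\times\beta)|\le\eps_l,\qquad
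\sum_{\alpha,\beta}|\mu_l(\beta)\Gamma'_{\alpha\beta}-\gamma(\alpha\times\beta)|\le\eps_l .
\end{equation}
So the integral of $|\mu_l-(\mu_l\circ\Psi)\Jac_\Psi|$ over the good set is at most $2\eps_l$. The stationary rejection probability in direction $+1$ is therefore
\[
\int\{\mu-(\mu\circ\Psi)\Jac_\Psi\}_+\le1/l+4\eps_l=o(1).
\]

\emph{Step 3: the labels.} Condition on the initial direction being $+1$. Because $A_{\alpha\beta}$ has product form, the pair $(\alpha,\beta)$ such that $(x,p)\in A_{\alpha\beta}$ depends only on $(\ell(x),p)$. Let $b(\ell(x),p)$ be the label of $\beta$. Using the fresh momenta $P_j$ of the sampler, define
\[
L_1=\ell(X_1),\qquad L_{j+1}=b(L_j,P_j).
\]
This is a Markov chain. It equals $\ell(X_j)$ until the first rejection or the first point which is not good. By stationarity and Step 2, the two sequences agree up to time $n$ with probability $1-o(1)$.

Let $(\bar L_j)$ be the stationary Markov chain for which $(\bar L_1,\bar L_2)$ has the law of the labels of two successive states of the ideal chain. By \eqref{eq:cells},
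\[
\sum_{\alpha,\beta}|\mu(A_{\alpha\beta})-\gamma(\alpha\times\beta)|\le2\eps_l ,
\]
so the laws of $(L_1,L_2)$ and $(\bar L_1,\bar L_2)$ are within $2\eps_l$ in $\ell^1$. The $\ell^1$ distance between corresponding rows of the two transition matrices, averaged under the law of $\bar L_1$, is then at most $4\eps_l$. Coupling step by step and using the stationarity of $\bar L$, we can make the two chains agree up to time $n$ with probability $1-o(1)$.

\emph{Step 4: the limit.} Let $Q$ be the transition operator of the ideal chain, and let $\Pi_l$ be conditional expectation given the label in $L^2(\pi_0\otimes\Leb)$. The transition operator of $\bar L$ is $\Pi_lQ\Pi_l$. These contractions converge strongly to $Q$. Hence, for any fixed dyadic cubes $C_1,\dots,C_n$, the probability that $X_j\in C_j$ for all $j\le n$ converges to its value for the ideal chain. It follows that $\err_n(f)$ converges to its ideal value whenever $f$ is bounded and constant on the cubes of a fixed generation.

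The accepted parts $Q_\pm$ of the position kernels in the two directions satisfy the skew detailed balance relation $\pi_0(\dd x)Q_+(x,\dd y)=\pi_0(\dd y)Q_-(y,\dd x)$. So the law of the rejection-free paths in direction $-1$ is the time reversal of that in direction $+1$. Ergodic averages are invariant under time reversal, and the limit is thus the same in both directions. Finally, all the functionals $\err_n$ are $1$-Lipschitz on $L^1(\pi_0)$. The convergence therefore extends to $L^1(\pi_0)$ and is uniform on compact sets.

\emph{Step 5: the symmetric case.} Here $\Gamma'_{\alpha\beta}=\Gamma_{\beta\alpha}$, and we take $B_{\alpha\beta}=A_{\beta\alpha}$. Let $s(x,p)=(x,-p)$, and fix a large finite set of pairs with $\Gamma_{\alpha\beta}>0$ which is closed under transposition. Choose disjoint sets $O_{\alpha\beta}\subset\R^{2d}$ with
\[
|O_{\alpha\beta}|=(\Gamma_{\alpha\beta}\Gamma_{\beta\alpha})^{1/2},\qquad s(O_{\alpha\beta})=O_{\beta\alpha}.
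\]
Apply Lemma~\ref{lem:transport}, with budget $\kappa/2$, to send $A_{\alpha\beta}$ to $O_{\alpha\beta}$. The non-exceptional part of $A_{\alpha\beta}$ then covers $O_{\alpha\beta}$ up to arbitrarily small volume. The involution $\iota=\Psi^{-1}\circ s\circ\Psi$ satisfies $|\log\Jac_\iota|\le\kappa$. Outside a set of arbitrarily small volume, it maps $A_{\alpha\beta}$ into $A_{\beta\alpha}$ with Jacobian $\Gamma_{\beta\alpha}/\Gamma_{\alpha\beta}$. The palindromic map $s\circ\iota$ has the same proposed position and acceptance probability as $\iota$. Steps 2--4 now apply with $\iota$ in place of $\Psi$, and with no direction variable.

\subsection{Proof of Theorem~\ref{thm:upper} for $q=1$}

By Proposition~\ref{prop:real}, it suffices to find a $\kappa$-coupling whose ideal chain has errors at most $7\eps/4$.

\emph{Step 1: decomposition of the test functions.} For all $|g|\le1$,
\begin{equation}\label{eq:primal}
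\E[f_i(X)g(H)]\le\eps+\sqrt{T\D(g)}+T\V_1(g).
\end{equation}
Indeed, the left side is at most one. If it is at least $\eps$, then $T\D(g)+T\V_1(g)\ge1$, and the last two terms add up to at least one.

Now $\sqrt{T\D(g)}$ is the supremum of $\E[g(H)\xi]$ over $\xi\in L^2(\mu)$ with $\E[\xi\mid X]=0$ and $\|\xi\|_2^2\le T$. By \eqref{eq:flows}, \eqref{eq:HB} and \eqref{eq:primal}, there exist such a function $\xi_i$ and a flow $\nu_i\in\mathcal N$ for which, writing $\eta_i=\eta_{\nu_i}$,
\[
\E[f_i-\xi_i\mid H]=T\eta_i(H)+r_i(H),\qquad\|r_i\|_1\le5\eps/4 .
\]
Put $\psi_i=f_i-\xi_i-\E[f_i-\xi_i\mid H]$. Then
\begin{equation}\label{eq:decomp}
f_i=\psi_i+\xi_i+T\eta_i(H)+r_i(H),\qquad\E[\psi_i\mid H]=0,\qquad\|\psi_i\|_2\le2\sqrt T .
\end{equation}
Since $|\eta_i|\le2$ and $\|r_i\|_1\le1$, we also have
\[
T\|\eta_i\|_2^2=\E[\eta_i(H)(f_i-\xi_i)]-\lambda(\eta_ir_i)\le2\sqrt T\,\|\eta_i\|_2+2,
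\]
and therefore
\begin{equation}\label{eq:eta}
\|\eta_i\|_2^2\le9/T .
\end{equation}

\emph{Step 2: the coupling.} Let $\theta=\sqrt{T/(6kn)}$. The assumption on $n$ gives $\theta\le1/(8k)$. Start from $(z,w)\sim\mu\otimes\Leb$, with $w\in(0,1)^k$, and set $t=H(z)$ and $c_i=1-2w_i$. Consider the flow
\[
\nu_w=\theta\sum_{i=1}^k\bigl\{(c_i)_+\,\nu_i+(-c_i)_+\,\nu_i^\top\bigr\}.
\]
Its first marginal is at most $2k\theta\lambda\le\lambda$. We can thus write $\nu_w(\dd t,\dd t')=\lambda(\dd t)S_w(t,\dd t')$ with $S_w$ sub-Markovian. Draw $t'$ from $S_w(t,\cdot)$, and put $t'=t$ with the remaining probability. Then set
\[
a_i=\frac{\theta\eta_i(t')}{1+\theta\sum_{m<i}c_m\eta_m(t')},\qquad w_i'=w_i+a_iw_i(1-w_i).
\]
Finally, draw $z'$ from $\mu(\cdot\mid H=t')$, independently of everything else given $t'$.

Clearly $|t'-t|\le\kappa$. Given $w$, the law of $t'$ is $\lambda-\nu_w^{(1)}+\nu_w^{(2)}$. So $(t',w)$ has density
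\[
1+\theta\sum_{i=1}^k(1-2w_i)\,\eta_i(t')
\]
with respect to $\lambda\otimes\Leb$. Each $1-2w_i$ integrates to zero. Hence $t'\sim\lambda$, and the conditional density of $w_i$ given $(t',w_1,\dots,w_{i-1})$ is $1+a_i(1-2w_i)$. The corresponding distribution function, evaluated at $w_i$, is exactly $w_i'$. In other words, $w\mapsto w'$ is the transformation of \citet{rosenblatt}, and $w'$ is uniform and independent of $t'$. Thus $(z',w')\sim\mu\otimes\Leb$, and we have defined a $\kappa$-coupling.

\emph{Step 3: the sum of $\eta_i$.} We have $\theta\sum_m|\eta_m|\le1/4$, so $|a_i|\le\frac43\theta|\eta_i(t')|\le\frac13$. With $\logit w=\log\{w/(1-w)\}$,
\[
\logit w_i'-\logit w_i=\log\{1+a_i(1-w_i)\}-\log(1-a_iw_i).
\]
This is within $a_i^2$ of $a_i$, because $|\log(1+y)-y|\le y^2$ for $|y|\le1/2$. In addition, $|a_i-\theta\eta_i|\le\frac43\theta^2|\eta_i|\sum_{m<i}|\eta_m|$. Consequently
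\[
|\logit w_i'-\logit w_i-\theta\eta_i(t')|\le2\theta^2|\eta_i(t')|\sum_{m=1}^k|\eta_m(t')| .
\]
By \eqref{eq:eta}, the right side has mean at most $18k\theta^2/T$. Sum along the ideal chain. The logits telescope, and each has mean absolute value $2\log2<3/2$. Therefore
\begin{equation}\label{eq:sumeta}
\E\Bigl|\sum_{j=1}^n\eta_i(H(Z_j'))\Bigr|\le\frac3\theta+\frac{18k\theta n}{T}.
\end{equation}

\emph{Step 4: the error.} Evaluate \eqref{eq:decomp} at $Z_j'$, whose position is $X_{j+1}$. Given $H(Z_j')$ and all earlier variables, $\psi_i(Z_j')$ is centered. So these terms are orthogonal as $j$ varies.

The later variables depend on $(Z_j',W_{j+1})$ only through $(X_{j+1},W_{j+1})$, and $(Z_j',W_{j+1})\sim\mu\otimes\Leb$. Hence $\xi_i(Z_j')$ is centered given $(X_{j+1},W_{j+1})$ and all later variables. These terms are orthogonal too.

By stationarity and \eqref{eq:sumeta},
\[
\err_n(f_i)\le\frac{5\eps}4+3\sqrt{\frac Tn}+\frac{3T}{\theta n}+18k\theta\le\frac{5\eps}4+18\sqrt{\frac{kT}n}\le\frac{7\eps}4 .
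\]

\subsection{Proof of Theorem~\ref{thm:upper} for $q=2$}

Let $\mathcal G_i$ be the set of $g$ admissible in \eqref{eq:T} for $f_i$. It is convex and weakly compact in $L^2(\lambda)$. Let $\nu$ range over the couplings in the definition of $\V_2$. The function $\D(g)+\int|\Delta g|^2\dd\nu$ is affine in $\nu$. It is convex and continuous in $g$, hence weakly lower semicontinuous. By the minimax theorem, there is a coupling $\nu_i$ for which it is at least $1/(2T)$ on $\mathcal G_i$. If $\mathcal G_i$ is empty, any coupling will do. The symmetric coupling $\nu=(2k)^{-1}\sum_i(\nu_i+\nu_i^\top)$ then satisfies
\begin{equation}\label{eq:minimax}
\D(g)+\int|\Delta g|^2\dd\nu\ge\frac1{2kT},\qquad g\in\textstyle\bigcup_i\mathcal G_i .
\end{equation}

Draw $(t,t')\sim\nu$, and then $z,z'$ independently from $\mu(\cdot\mid H=t)$ and $\mu(\cdot\mid H=t')$. This is a symmetric $\kappa$-coupling with no memory variable. Its ideal chain is reversible. For $|u|\le1$ and $g(H)=\E[u(X)\mid H]$, its Dirichlet form is
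\[
\mathcal E(u)=\|u(X)-g(H)\|_2^2+\frac12\int|\Delta g|^2\dd\nu,
\]
and the first term is at least $\D(g)$.

If $g\notin\mathcal G_i$, then $\pi_0(f_iu)\le\eps+\|u(X)-g(H)\|_2\le\eps+\sqrt{\mathcal E(u)}$. If $g\in\mathcal G_i$, then \eqref{eq:minimax} gives $4kT\mathcal E(u)\ge1$. In both cases
\[
\pi_0(f_iu)\le\eps+2\sqrt{kT\mathcal E(u)} .
\]
Lemma~\ref{lem:rev} yields $\err_n(f_i)\le\eps+\sqrt{8kT/n}\le7\eps/4$ for the ideal chain. Proposition~\ref{prop:real} completes the proof.

\section{Proofs of Section~\ref{sec:ex}}\label{app:ex}

\subsection{Proof of Corollary~\ref{cor:nice}}

Theorem~\ref{thm:lower} bounds $\T_2(f,2\eps)=\T_1(f,2\eps)$ by a constant times $\eps^{-2}n\{1+d^{-1}\log(n/\eps)\}$. Apply Theorem~\ref{thm:upper} with $q=2$ and accuracy parameter $2\eps$. As $\kappa=0$, the scaling layer is the identity. If $\mathrm F$ is the step \eqref{eq:leap}, then $s\circ\mathrm F^{-1}\circ s$ is the same step with $M_i$ and $N_i$ exchanged. Hence $s\circ\Psi^{-1}\circ s\circ\Psi$ is a leapfrog map, with $m$ steps say, such that $M_i=N_{m+1-i}$. This is the NICE kernel of \citet[Section~3.1]{thin}.

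\subsection{Proof of Theorem~\ref{thm:logconcave}}

(i) Let $\chi(t)=\max\{-1,\min(1,t)\}$ and take
\[
u=\chi\bigl((U-u_*)/\sigma\bigr),\qquad g(t)=\chi\bigl((t-u_*-d/2-1)/\sigma\bigr).
\]
The density of $U(X)$ is at most $1/\sigma$, so $\pi_0(fu)=\pi_0(|u|)\ge\int_0^{1/2}(1-2t)\,\dd t=1/4$. The function $g$ is $1/\sigma$-Lipschitz. Hence
\[
\|g(\tilde H)-u(X)\|_2^2\le\frac{d/2+1}{\sigma^2}\le\frac d{\sigma^2},\qquad\tilde\V_q(g)\le(\kappa/\sigma)^q .
\]
The claim follows from Proposition~\ref{prop:lower}.

(ii) Let $\delta=\eps/16$ and $L=\sqrt{12}\sigma/\delta$. Call $x$ \emph{central} if $U(x)$ lies between the quantiles of orders $\delta$ and $1-\delta$ of $U(X)$. Cut this range into $m$ consecutive intervals $I_1,\dots,I_m$ of equal probability. Each has length at most $L/m$. The non-central region has probability $2\delta$, so the integral of a test function over the central region is at most $2\delta$ in absolute value. We give three couplings, none of which depends on $f$.

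\emph{A sweep.} Suppose $\kappa>0$ and let $m=\lceil2L/\kappa\rceil$. Use the two halves of $\mathsf W=(0,1)$ as directions, and arrange the pairs of an interval and a direction in the cycle
\[
(I_1,\uparrow),\dots,(I_m,\uparrow),(I_m,\downarrow),\dots,(I_1,\downarrow).
\]
From a central state, keep $p$ and draw $(x',w')$ from $\pi_0\otimes\Leb$ conditioned on the next pair. From other states, do not move. This is a $\kappa$-coupling. Given the initial pair, the positions are independent, and each full cycle samples every interval twice. Hence
\[
\err_n(f)\le4\delta+4m/n+n^{-1/2}.
\]

\emph{A random walk.} Take the same $m$ and no memory variable. From a central state, let the index of the interval make a simple random walk step on $\{1,\dots,m\}$, staying put instead of leaving this set. Keep $p$ and draw $x'$ from $\pi_0$ conditioned on the new interval. From other states, do not move. This is a symmetric $\kappa$-coupling. On the central region its spectral gap is at least $\min\{1,1-\cos(\pi/m)\}\ge m^{-2}$. By \eqref{eq:rev},
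\[
\err_n(f)\le4\delta+m\sqrt{2/n}.
\]

\emph{No change of energy.} Draw $z'$ from $\mu(\cdot\mid H=H(z))$. This is a symmetric $0$-coupling, with $\mathcal E(u)=\|u(X)-g(H)\|_2^2$ for $g(H)=\E[u(X)\mid H]$. Let $|u|\le1$ and put $b(x)=\E[\,|u(x)-g(H)|\mid X=x]$, so that $\pi_0(b)\le\sqrt{\mathcal E(u)}$.

For $d\ge2$, the density of $|P|^2/2$ is log-concave, hence unimodal and at most $\sqrt{2/d}$. If $|U(x)-U(x')|\le\sqrt{d/8}$, the laws of $H$ given $X=x$ and given $X=x'$ therefore have a common part of mass at least $1/2$. Integrating the triangle inequality against this common part gives
\[
|u(x)-u(x')|\le2b(x)+2b(x').
\]
Take $m=\lceil2L\sqrt{8/d}\rceil$ and draw $Y_i$ from $\pi_0(\cdot\mid U\in I_i)$. Let $X,X'$ be independent with law $\pi_0$. When both are central, join them through the $Y_i$. This gives, for every test function $f$,
\[
\pi_0(fu)\le\E|u(X)-u(X')|\le8\delta+4\pi_0(b)+4\sum_{i=1}^m\E\,b(Y_i)\le\frac\eps2+12m\sqrt{\mathcal E(u)} .
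\]
By Lemma~\ref{lem:rev}, $\err_n(f)\le\eps/2+12m\sqrt{2/n}$.

The three ideal chains have error at most $3\eps/4$, for all test functions, once $n$ exceeds $C_\eps$ times $1+\sigma/\kappa$, $1+\sigma^2/\kappa^2$ and $1+\sigma^2/d$ respectively. For $q=1$ take the better of the first and third, and for $q=2$ the better of the second and third. Then apply Proposition~\ref{prop:real}.

\subsection{Details for Example~\ref{ex:mix}}\label{app:mix}

Let $\pi_1,\pi_2$ be the two Gaussian densities. We have $\pi_0\ge\pi_i/2$ and, by Markov's inequality, $\pi_i(\{\pi_0/\pi_i\ge e^t\})\le e^{-t}$. Combine this with the concentration of $\chi^2$ variables. Outside an event of probability $O(e^{-c_\delta d})$, the variable $U(X)$ is within $\delta d/20$ of $u_0$ or of $u_0+d\log2$, according to the component, where $u_0$ is the entropy of $\mathrm N(0,I_d)$. Outside such an event, $|P|^2/2$ is also within $\delta d/20$ of $d/2$. So $H$ lies, up to exponentially small probability, in two windows of radius $\delta d/10$ whose centers are $d\log2$ apart.

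Suppose that $\kappa\le(1-\delta)d\log2$. The distance between the windows then exceeds $\kappa$. Let $g$ be $-1$ below their midpoint and $+1$ above it, and let $f$ be the centered indicator of $\{U>u_0+\frac d2\log2\}$. Then $\E[f(X)g(H)]\to1/2$. The variable $g(H)$ equals a function of $X$ outside an exponentially small event. In an admissible coupling, $g(H')\ne g(H)$ requires $H$ or $H'$ to lie outside the windows. Thus $\D(g)+\V_1(g)=O(e^{-c_\delta d})$. Theorem~\ref{thm:lower} with $\eps=1/4$ gives the first claim, after decreasing $c_\delta$.

Suppose that $\kappa\ge(1+\delta)d\log2$. The restriction of $\lambda\otimes\lambda$ to pairs of points in the windows then belongs to $\mathcal N$. For every $g$ admissible in \eqref{eq:T}, this gives $\V_2(g)\ge2\Var g(H)-o(1)\ge2\eps^2-o(1)$. Hence $\T_2(f,\eps)\le\eps^{-2}$ for large $d$ and all test functions $f$, and Theorem~\ref{thm:upper} gives the second claim.

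\end{document}
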